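\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathdots}

\newtheorem{Theorem}{Theorem}[section]
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\sHam}{\mathcal{W}}
\newcommand{\perH}{\mathcal{M}}
\newcommand{\sperH}{\mathcal{K}}
\numberwithin{equation}{section}

\begin{document}

\title[Normal structured matrices by deflation]{On the canonical forms of normal Hamiltonian and per-Hermitian matrices: a short proof by deflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the canonical forms of Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger for complex normal matrices of even order that are (skew-)Hamiltonian or per(skew)-Hermitian, under unitary symplectic or unitary perplectic similarity, respectively. All four forms come from a single deflation step, which uses only the spectral theorem and needs no assumption on the eigenvalues.
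\end{abstract}

\maketitle

\section{Introduction}

A matrix $A$, or a linear operator on a finite-dimensional complex inner product space, is normal if $AA^H=A^HA$, where $A^H$ is the adjoint. By the spectral theorem \cite[Section 2.5]{HJ}, such an $A$ has an orthonormal basis of eigenvectors. In particular, $Ax=ax$ implies $A^Hx=\bar a x$, eigenvectors for different eigenvalues are orthogonal, and $A=A^H$ holds exactly when all eigenvalues are real. This is the only theorem used in our proofs.

This note concerns normal matrices that also lie in one of the classes
\begin{align*}
\Ham &= \{ H \in \C^{2n \times 2n} : (JH)^H = JH\} &&\text{(Hamiltonian)},\\
\sHam &= \{ W \in \C^{2n \times 2n} : (JW)^H = -JW\} &&\text{(skew-Hamiltonian)},\\
\perH &= \{ M \in \C^{2n \times 2n} : (FM)^H = FM\} &&\text{(per-Hermitian)},\\
\sperH &= \{ K \in \C^{2n \times 2n} : (FK)^H = -FK\} &&\text{(perskew-Hermitian)},
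\end{align*}
with
\[
J=\begin{bmatrix}0&I_n\\-I_n&0\end{bmatrix},\qquad
F_m=\begin{bmatrix}&&1\\&\iddots&\\1&&\end{bmatrix}\in\R^{m\times m},\qquad F=F_{2n}.
\]
A matrix $Z$ is symplectic if $Z^HJZ=J$, and perplectic if $Z^HFZ=F$. For unitary $Z$ these conditions read $JZ=ZJ$ and $FZ=ZF$. In the first case $J(Z^HAZ)=Z^H(JA)Z$, so unitary symplectic similarity preserves $\Ham$ and $\sHam$. In the same way, unitary perplectic similarity preserves $\perH$ and $\sperH$.

Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger \cite[Theorems 2.2 and 3.1]{BFS} found canonical forms for the normal matrices of the four classes under these similarities. They use two separate arguments. The Hamiltonian one starts from the Hamiltonian Schur form \cite{LMX,PVL} and then reduces the block that carries the purely imaginary eigenvalues. The per-Hermitian one starts from a unitary matrix $U$ of eigenvectors and determines the block structure of $U^HFU$. It then returns this matrix to $F$ by an inertia count and six further transformations.

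Several related results have appeared since. Begovi\'c Kova\v{c} \cite[Lemma 2.6]{Beg} gives a short proof for normal per-Hermitian matrices without real eigenvalues, using a transformation of the form $[\,V\ \ FVF_n\,]$. Saltenberger \cite{Sal} shows that a symplectic or perplectic diagonalization of a normal matrix in these classes, if there is one, can be chosen unitary. De la Cruz and Saltenberger \cite{CS} obtain forms with the same zero patterns for a larger class of matrices, by transformations that need not be unitary, and they transfer results from $F$ to $J$. Mehl \cite{Mehl} characterizes the existence of Schur-like forms for inner products given by a Hermitian unitary matrix, which is also the setting used here.

Our proof removes one invariant plane at a time. Its ingredients have precedents. Deflating a vector $x$ together with $Jx$ is the idea behind the Hamiltonian Schur form \cite{PVL}, and the shapes of our transformation matrices are those of \cite{PVL,Beg}. The sum and difference of two eigenvectors in Case~2 below correspond to the $2\times2$ changes of basis in \cite{BFS} and \cite[Lemma 6]{CS}. The simplification is to make this sum a deflation vector, although it need not be an eigenvector. The eigenvalues excluded in \cite{Beg} then no longer stop the deflation, which runs until nothing is left. No Schur form, analysis of $U^HFU$, or record of multiplicities is needed, and one argument serves all four classes.

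Section~\ref{sec:defl} contains this argument. The (skew-)Hamiltonian and per(skew)-Hermitian forms are read off from it in Sections~\ref{sec:ham} and~\ref{sec:per}. Throughout, $\imath$ is the imaginary unit, zero counts as purely imaginary, and blocks may be empty.

\section{Deflation for normal operators structured by a Hermitian involution}\label{sec:defl}

Let $A$ and $G$ be linear operators on a complex inner product space of dimension $2n>0$ such that
\begin{equation}\label{eq:hyp}
G=G^H=G^{-1},\qquad \tr G=0,\qquad A^H=GAG,\qquad AA^H=A^HA.
\end{equation}
The third condition says that $GA$ is Hermitian. We look for a vector $x$ such that $x$ and $Gx$ are orthonormal and
\begin{equation}\label{eq:plane}
Ax=ax+b\,Gx,\qquad AGx=bx+\bar a\,Gx,
\end{equation}
where $a\in\C$, $b\in\R$, and $b=0$ if $a\notin\R$.

\smallskip
\emph{Case 1: $A\neq A^H$.} Then $A$ has a nonreal eigenvalue $a$. Let $x$ be a unit eigenvector for it. Since
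\[
AGx=GA^Hx=\bar a\,Gx,
\]
the unit vector $Gx$ is an eigenvector for $\bar a\ne a$, so it is orthogonal to $x$. Thus \eqref{eq:plane} holds with $b=0$.

\smallskip
\emph{Case 2: $A=A^H$.} Then $A$ commutes with $G$, so it leaves $\ker(G-I)$ and $\ker(G+I)$ invariant. These spaces are orthogonal, and both are nonzero because $\tr G=0$. Choose unit eigenvectors $u$ and $v$ of $A$ with $Gu=u$ and $Gv=-v$. Their eigenvalues are real, so we can write them as $a+b$ and $a-b$ with $a,b\in\R$. The vectors
\[
x=\frac{u+v}{\sqrt2},\qquad Gx=\frac{u-v}{\sqrt2}
\]
are orthonormal and satisfy \eqref{eq:plane}.

\smallskip
In either case the plane $P=\operatorname{span}\{x,Gx\}$ is invariant under $A$ and $G$, hence also under $A^H=GAG$. Therefore $P^\perp$ is invariant under $A^H$, $G$ and $A$. As $G$ interchanges $x$ and $Gx$, it has trace zero on $P$, and so it has trace zero on $P^\perp$. Thus the restrictions of $A$ and $G$ to $P^\perp$ again satisfy \eqref{eq:hyp}, and the step can be repeated there unless $P^\perp=\{0\}$. After $n$ steps the space is exhausted. Listing the planes from Case~1 first, we have proved the following.

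\begin{Theorem}\label{thm:basis}
Let $A$ and $G$ satisfy \eqref{eq:hyp} on a complex inner product space of dimension $2n$. Then there is an orthonormal basis $x_1,\dots,x_n,Gx_1,\dots,Gx_n$ with
\begin{equation}\label{eq:basis}
Ax_j=a_jx_j+b_j\,Gx_j,\qquad AGx_j=b_jx_j+\bar a_j\,Gx_j,\qquad j=1,\dots,n.
\end{equation}
Here, for some $n_1\in\{0,\dots,n\}$, we have $a_j\in\C\setminus\R$ and $b_j=0$ for $j\le n_1$, and $a_j,b_j\in\R$ for $j>n_1$.
\end{Theorem}

\section{Normal (skew-)Hamiltonian matrices under unitary symplectic similarity}\label{sec:ham}

\subsection{The Hamiltonian form}
Let $H\in\Ham$ be normal. Put $G=\imath J$ and $A=-\imath H$. Then $G$ is a Hermitian involution of trace zero, $A$ is normal, and $GA=JH$ is Hermitian, so Theorem~\ref{thm:basis} applies. Set
\[
y_j=\imath Gx_j=-Jx_j,\qquad Z=[\,x_1\ \cdots\ x_n\ \ y_1\ \cdots\ y_n\,].
\]
The matrix $Z$ is unitary. The relations $Jx_j=-y_j$ and $Jy_j=x_j$ say that $JZ=ZJ$, so $Z$ is symplectic. With $H=\imath A$, equations \eqref{eq:basis} become
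\[
Hx_j=\imath a_jx_j+b_jy_j,\qquad Hy_j=-b_jx_j+\imath\bar a_jy_j.
\]
Hence $Z^HHZ$ is the matrix \eqref{eq:ham} below, with
\[
D_1=\diag(\imath a_j)_{j\le n_1},\qquad D_2=\diag(\imath a_j)_{j>n_1},\qquad D_3=\diag(-b_j)_{j>n_1}.
\]
Since $D_2^H=-D_2$ and $D_3^H=D_3$, the block $\left[\begin{smallmatrix}D_2&D_3\\-D_3&D_2\end{smallmatrix}\right]$ is Hamiltonian and skew-Hermitian. This proves \cite[Theorem 2.2]{BFS}.

\begin{Theorem}\label{thm:ham}
Let $H\in\C^{2n\times2n}$ be normal and Hamiltonian. Then some unitary symplectic $Z$ gives
\begin{equation}\label{eq:ham}
Z^HHZ=\begin{bmatrix}
D_1&0&0&0\\
0&D_2&0&D_3\\
0&0&-D_1^H&0\\
0&-D_3&0&D_2
\end{bmatrix}\in\Ham,
\end{equation}
with diagonal matrices $D_1\in\C^{n_1\times n_1}$, $D_2\in\imath\R^{n_2\times n_2}$ and $D_3\in\R^{n_2\times n_2}$, where $n_1+n_2=n$. The diagonal entries of $D_1$ have nonzero real parts. The block $\left[\begin{smallmatrix}D_2&D_3\\-D_3&D_2\end{smallmatrix}\right]$ is Hamiltonian and skew-Hermitian, so its eigenvalues are purely imaginary.
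\end{Theorem}

\subsection{The skew-Hamiltonian form}
If $W\in\sHam$ is normal, then $H=-\imath W$ is normal and Hamiltonian. With $Z$ from Theorem~\ref{thm:ham}, the matrix $Z^HWZ$ is $\imath$ times the matrix in \eqref{eq:ham}.

\section{Normal per(skew)-Hermitian matrices under unitary perplectic similarity}\label{sec:per}

\subsection{The per-Hermitian form}
Let $M\in\perH$ be normal. The Hermitian involution $F$ has trace zero because its order is even, so Theorem~\ref{thm:basis} applies to $G=F$ and $A=M$. Set
\[
U=[\,x_1\ \cdots\ x_n\ \ Fx_n\ \cdots\ Fx_1\,].
\]
The matrix $U$ is unitary. Multiplying it by $F$ on the left reverses the order of its columns, so $FU=UF$ and $U$ is perplectic. By \eqref{eq:basis}, the matrix $U^HMU$ has the submatrix $\left[\begin{smallmatrix}a_j&b_j\\b_j&\bar a_j\end{smallmatrix}\right]$ in rows and columns $j$ and $2n+1-j$, for $j=1,\dots,n$, and zeros elsewhere. The indices $j\le n_1$ give $D=\diag(a_1,\dots,a_{n_1})$ in the upper left corner and $F_{n_1}D^HF_{n_1}$ in the lower right corner. The other indices give the real central block
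\begin{equation}\label{eq:X}
X=\begin{bmatrix}
a_{n_1+1}&&&&&b_{n_1+1}\\
&\ddots&&&\iddots&\\
&&a_n&b_n&&\\
&&b_n&a_n&&\\
&\iddots&&&\ddots&\\
b_{n_1+1}&&&&&a_{n_1+1}
\end{bmatrix},
\end{equation}
which is symmetric about both of its diagonals. This proves \cite[Theorem 3.1]{BFS}.

\begin{Theorem}\label{thm:per}
Every normal per-Hermitian $M\in\C^{2n\times2n}$ admits a unitary perplectic $U$ with
\begin{equation}\label{eq:per}
U^HMU=\begin{bmatrix}D&&\\&X&\\&&F_{n_1}D^HF_{n_1}\end{bmatrix}\in\perH.
\end{equation}
Here $0\le n_1\le n$, and $D\in\C^{n_1\times n_1}$ is diagonal with nonreal diagonal entries. The block $X$ has the form \eqref{eq:X}. It is real, symmetric and persymmetric, so its eigenvalues are real.
\end{Theorem}

\subsection{The perskew-Hermitian form}
If $K\in\sperH$ is normal, then $M=-\imath K$ is normal and per-Hermitian. With $U$ from Theorem~\ref{thm:per}, the matrix $U^HKU$ is $\imath$ times the matrix in \eqref{eq:per}.

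\section{Concluding Remarks}
The canonical forms of \cite{BFS} have been derived from one orthogonal decomposition into planes $\operatorname{span}\{x,Gx\}$. Apart from factors $\imath$, they differ only in the order in which the basis vectors are listed. The eigenvalues that may prevent a structure-preserving diagonalization are the purely imaginary ones for $\Ham$ and $\sperH$, and the real ones for $\sHam$ and $\perH$. All of them are handled by Case~2, which asks only for one eigenvector of $A$ in each of the two eigenspaces of $G$.

\end{document}
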